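# Detecting Adversarial Examples in Multi-Layer Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random ReLU networks have adversarial examples because they are locally almost linear. For a linear classifier with gaussian inputs, a gradient step can produce adversarial examples distributed exactly like genuine inputs of the opposite class. We show that ReLU networks do not inherit this property: for constant depth and arbitrary diverging widths, gradient steps are detected with probability tending to one. An attacker can escape every detector, but only by lengthening the perturbation by an explicit factor, which is about 1.12 for one hidden layer and of order $\sqrt\ell$ for $\ell$ hidden layers. For a prescribed change of output, we find the exact trade-off between length and detectability, over all attacks and all tests. Both optimal strategies come from one smoothed copy of the network. The attacker steps along its gradient, and the detector compares it with the original.

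## 1 Introduction and Main Result

Random networks are a standard setting in which to explain the adversarial examples discovered in [SZS+14]. Daniely and Schacham [DS20] treat ReLU networks of rapidly decreasing width, and Bubeck et al. [BCGT21] treat two-layer networks. Bartlett, Bubeck and Cherapanamjeri [BBC21] show that at any constant depth the network is almost linear near a given input $x\in\mathbb R^d$, so that a gradient step of length $O(\|x\|/\sqrt d)$ changes its sign. Later work covers general activations [MW22] and convolutional networks [DM26]. These results do not say whether the perturbed input can be recognized. Detection has its own, largely experimental, literature [FCSG17, CW17, RKH19, TCBM20, Tra22].

We ask whether the adversarial examples of a random network can be told apart from genuine inputs. Linearity suggests that they cannot. If $f(x)=\langle w,x\rangle$ with $\|w\|=1$, the gradient step $x\mapsto x-2f(x)\nabla f(x)$ is a reflection, and it maps a gaussian input from one class to a gaussian input from the other. We prove that ReLU networks behave in the opposite way, and we compute the cost of hiding an attack. To our knowledge, the question has not been studied for random networks before.

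Consider the network

$$f(x)=W_{\ell+1}\,\sigma(W_\ell\,\sigma(\cdots\sigma(W_1x))),\qquad \sigma(z)_j=\max\{z_j,0\},$$

where $W_i\in\mathbb R^{d_i\times d_{i-1}}$, $d_0=d$ and $d_{\ell+1}=1$. The entries are independent centered gaussians, with variance $1/d$ in $W_1$ and $2/d_{i-1}$ in the other $W_i$. This is a positive multiple of the network of [BBC21], scaled so that $\|\nabla f\|\approx1$. We fix $\ell\ge1$ and let $d\to\infty$, with $d_1,\dots,d_\ell\to\infty$ at arbitrary rates.

Let $\gamma=\mathcal N(0,I_d)$, and let $\gamma_\pm$ be $\gamma$ conditioned on $\pm f>0$. An *attack* maps an input $X$ to a possibly random $X'$, and a *detector* is a Borel set $A$ of flagged inputs. Both may depend arbitrarily on the weights. An attack is *successful* if $\mathbb P(f(X')<0)\to1$. It has *overhead* $\Lambda\ge1$ if

$$\|X'-X\|\le\Lambda\,\big(f(X)-f(X')\big)+o_P(1).$$

For the widths treated in [BBC21, Section 2.4], local linearity shows that a bounded step against the gradient has overhead 1, and that no bounded perturbation is more efficient. The largest possible difference between a detector's power and its false alarm rate on genuine negative inputs is the total variation distance $\mathrm{TV}(X',\gamma_-)$.

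The answer depends on the $\ell$-fold composition $K$ of the arc-cosine kernel [CS09]:

$$\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad K(q)=\kappa^{\circ\ell}(q)=\sum_{k\ge0}b_kq^k,\qquad b_k\ge0.$$

Put $v=1-K(0)$, and define the critical overhead

$$\Lambda_0=\frac1v\left(\int_0^1\frac{K(q)-K(0)}{q}\,dq\right)^{1/2}.$$

**Theorem 1.1.** *Fix $\delta\in(0,1)$. There are sets $\mathcal E_d$ of weights, of probability at least $1-\delta$ for large $d$, such that the following hold for every sequence of networks with weights in $\mathcal E_d$, and $X\sim\gamma_+$.*

*(a) Every attack with overhead 1 has $\mathrm{TV}(X',\gamma_-)\to1$.*

*(b) For every $\Lambda>1$, there is a successful attack with overhead $\Lambda$, using one gradient evaluation, such that $\mathbb P(X'\in A)\to0$ whenever $\gamma_-(A)\to0$.*

*(c) Every attack with overhead $\Lambda<\Lambda_0$ has $\liminf\mathrm{TV}(X',\gamma_-)>0$. Moreover, every attack with $\mathrm{TV}(X',\gamma_-)\to0$ satisfies*

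$$\mathbb E\|X'-X\|\ge\Lambda_0\left(\int f\,d\gamma_+-\int f\,d\gamma_-\right)-o(1).$$

*(d) For every $\Lambda>\Lambda_0$ and $\epsilon>0$, there is a successful attack with overhead $\Lambda$ and $\limsup\mathrm{TV}(X',\gamma_-)\le\epsilon$. It takes a single step along the average of $n$ gradients at noisy copies of $X$, where $n$ depends only on $\Lambda,\epsilon,\ell,\delta$.*

Gradient steps can even be undone, in the sense that the original output can be estimated from the perturbed input (Proposition 2.5). On the other hand, part (d) gives adversarial examples at the usual distance $O(\|x\|/\sqrt d)$ that pass every test.

When the change of output is prescribed, we can solve the game completely. For $\lambda\ge0$, let

$$c_\lambda=\sum_{k\ge1}\frac{kb_k}{k+\lambda},\qquad \Lambda_\lambda^2=\frac1{c_\lambda^2}\sum_{k\ge1}\frac{kb_k}{(k+\lambda)^2},\qquad \Delta_\lambda^2=\frac1{c_\lambda^2}\sum_{k\ge1}\frac{k^2b_k}{(k+\lambda)^2}.$$

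As $\lambda$ goes from $0$ to $\infty$, $\Lambda_\lambda$ decreases from $\Lambda_0$ to $1$ (Theorem 3.1). Define the smoothed network

$$\bar f_\lambda(x)=\mathbb E f\big(Qx+\sqrt{1-Q^2}\,Z\big),$$

where $Z\sim\gamma$ and, independently, $\mathbb P(Q\le q)=q^\lambda$ on $[0,1]$, with $Q=0$ if $\lambda=0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.2.** *For the same networks, let $X\sim\gamma$, and fix $\tau>0$, $\lambda\ge0$ and $\alpha\in(0,1)$. Consider attacks with $f(X')=f(X)-\tau+o_P(1)$, and put*

$$\mathsf p=\Phi\big(\Phi^{-1}(\alpha)+\tau\Delta_\lambda\big).$$

*(a) The detector $A=\{f-\bar f_\lambda\le c_\lambda\Delta_\lambda\Phi^{-1}(\alpha)\}$ has $\gamma(A)\to\alpha$. Every such attack with overhead $\Lambda_\lambda$ has $\liminf\mathbb P(X'\in A)\ge\mathsf p$.*

*(b) For every $\epsilon>0$, there is such an attack with overhead $\Lambda_\lambda+\epsilon$, using boundedly many gradient evaluations, for which every detector with $\limsup\gamma(A)\le\alpha$ has $\limsup\mathbb P(X'\in A)\le\mathsf p+\epsilon$.*

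The following picture explains the formulas. Near a typical input, the Hermite components $f_k$ of $f$ behave like orthogonal linear functions, with variances $b_k$ and squared gradient norms $kb_k$. Lowering each $f_k$ by $\tau_k$ costs squared length $\sum\tau_k^2/(kb_k)$ and creates a statistical signal of squared size $\sum\tau_k^2/b_k$. The gradient step has $\tau_k=\tau kb_k$, so its signal is $\tau^2\sum k^2b_k$. This is infinite because of the kink in the ReLU. To reveal nothing beyond the change of output, an attack must instead take $\tau_k\propto b_k$.

The closest earlier work is that of Roth, Kilcher and Hofmann [RKH19], who proposed detecting and correcting attacks by comparing outputs with their averages under noise. Averaging gradients over noise is a standard counterattack [ACW18]. Theorem 1.2 shows that, with the right distribution of noise levels, these two heuristics are optimal against each other. Barni and Tondi [BT16] relate distinguishability under attack to optimal transport, and the picture above resembles the anisotropic gaussian model of [IST+19]. Our proofs use the Stein kernel method of [Cha09, NP09] and the gaussian case of Wang's Harnack inequality [Wan97].

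Several questions remain. Our results give no rates, and they do not cover depth growing with $d$. We also do not know the exact optimal distance in Theorem 1.1 for $1<\Lambda<\Lambda_0$. Finally, the proofs use the weights only through Lemma 2.1, so it would be interesting to know which trained networks satisfy a similar statement.

## 2 Proof of Main Theorems

We first show that values and directional derivatives of $f$ are jointly gaussian in the limit, and that smoothed versions of $f$ are locally linear. We then analyze the detector and the attack in turn.

Write $f=m+\sum_{k\ge1}f_k$ for the Hermite decomposition in $L^2(\gamma)$, where $m=\int f\,d\gamma$. Define

$$T_qh(x)=\mathbb E\,h\big(qx+\sqrt{1-q^2}Z\big),\qquad \omega_R(x)=\sup_{\|u\|\le R}|f(x+u)-f(x)|.$$

Two jointly gaussian vectors with law $\gamma$ are *$q$-correlated* if their cross-covariance is $qI$. The following lemma is proved in Appendix A.

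**Lemma 2.1.** *There are $B=B(\ell,\delta)$ and sets $\mathcal E_d$, of probability at least $1-\delta$ for large $d$, along which*

$$\varepsilon_d:=\sup_{q\in[-1,1]}\mathbb E\big(\langle\nabla f(Y),\nabla f(Y')\rangle-K'(q)\big)^2\to0,\qquad \sum_{k\ge1}k\,\big|\|f_k\|_2^2-b_k\big|\to0,\tag{1}$$

*where $Y,Y'$ are $q$-correlated. Moreover, $|m|\le B$ and $\int\omega_R\,d\gamma\le2^RB$ for all integers $R\ge1$.*

For the rest of this section the weights are fixed in $\mathcal E_d$. By passing to subsequences, we may assume that $m$ converges. Applying (1) to two conditionally independent noisy copies of an input and averaging over the noise gives

$$\langle T_p\nabla f,T_q\nabla f\rangle\to K'(pq)\quad\text{in }L^2(\gamma),\text{ uniformly in }p,q\in[0,1].\tag{2}$$

We also need the behavior of $K$ near $1$. Put $\theta_{i+1}=\arccos\kappa(\cos\theta_i)$. Since $\kappa'(\cos\theta)=1-\theta/\pi$ and $\kappa(\cos\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$,

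$$\theta_{i+1}=\theta_i-\frac{\theta_i^2}{3\pi}+O(\theta_i^3),\qquad K'(\cos\theta_0)=\prod_{i=0}^{\ell-1}\Big(1-\frac{\theta_i}\pi\Big).\tag{3}$$

Thus $a(q):=qK'(q)=\sum_kkb_kq^k$ satisfies

$$a(e^{-t})=1-\frac{\ell\sqrt{2t}}{\pi}+O(t).\tag{4}$$

In particular, $\sum kb_k=1$ and $\sum k^2b_k=\infty$. Jensen's inequality gives $\Lambda_\lambda\ge1$. Since $\lambda c_\lambda\to1$ as $\lambda\to\infty$, Fatou's lemma gives $\Delta_\lambda\to\infty$. Directly from the definitions,

$$\Delta_\lambda^2+\lambda\Lambda_\lambda^2=1/c_\lambda,\qquad c_0=v.\tag{5}$$

Finally, define

$$g_\lambda=\int_0^1q^{\lambda-1}(T_qf-m)\,dq=\sum_{k\ge1}\frac{f_k}{k+\lambda},\qquad S_\lambda=\frac{f-\bar f_\lambda}{c_\lambda}.$$

We have $\bar f_\lambda=m+\lambda g_\lambda$, and hence $S_\lambda=c_\lambda^{-1}\sum_{k\ge1}\frac{k}{k+\lambda}f_k$.

### 2.1 Gaussian Limits of Values and Derivatives

Let $X=Z_0,Z_1,Z_2,\dots$ be independent with law $\gamma$. For a finitely supported unit vector $\mu$, put $Z_\mu=\sum_i\mu_iZ_i$. Let $\mathcal G$ consist of the sequences $\xi=(\xi_d)$ of random variables with the following property: for every $\epsilon>0$, some finite combination $\xi'=\sum_jw_j(f(Z_{\mu_j})-m)$, with $w_j,\mu_j$ independent of $d$, satisfies $\limsup_d\|\xi-\xi'\|_2\le\epsilon$. This is a linear space, closed under the same kind of approximation.

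**Lemma 2.2.** *Any finitely many members of $\mathcal G$ converge jointly to a centered gaussian vector, and their covariances converge to its covariances. The space $\mathcal G$ contains $g_\lambda(X)$, $S_\lambda(X)$, and $\langle\nabla f(Z_\mu),Z_\nu\rangle$ for $\nu\perp\mu$.*

*Proof.* Let $\xi$ be a finite combination as above, viewed as a function of $\mathbf Z=(Z_i)$, and let $\mathbf Z^s$ be an $s$-correlated copy of $\mathbf Z$. For Lipschitz $\phi\in C^1$, the covariance identity (Appendix C) gives

$$\mathbb E[\xi\phi(\xi)]=\int_0^1\mathbb E\big[\phi'(\xi)\,\langle\nabla\xi(\mathbf Z),\nabla\xi(\mathbf Z^s)\rangle\big]\,ds.$$

By (1), the inner product converges in $L^2$, uniformly in $s$, to the deterministic quantity

$$\sum_{i,j}w_iw_j\langle\mu_i,\mu_j\rangle K'(s\langle\mu_i,\mu_j\rangle).$$

Let $\Sigma^2$ be its integral over $s$. Taking $\phi(y)=y$ shows that $\mathbb E\xi^2\to\Sigma^2$. Taking $\phi(y)=e^{\mathrm ity}$ shows that the characteristic function $\chi$ of $\xi$ satisfies $\chi'(t)=-t\Sigma^2\chi(t)+o(1)$, locally uniformly. Hence $\xi$ converges to $\mathcal N(0,\Sigma^2)$. Approximation and the Cramér–Wold theorem give the first claim.

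Averages of $f(qX+\sqrt{1-q^2}Z_i)$ over $i$ show that $T_qf(X)-m\in\mathcal G$. For $q_i=i/(n+1)$ and $k\ge1$,

$$\frac1{n+1}\sum_{i=1}^nq_i^{\lambda+k-1}\le\frac1{k+\lambda},\quad\text{with equality in the limit }n\to\infty.\tag{6}$$

By (1) and dominated convergence, the corresponding Riemann sums approximate $g_\lambda(X)$. So $g_\lambda(X)$ and $S_\lambda(X)$ lie in $\mathcal G$.

For the derivative, compare $\langle\nabla f(Z_\mu),Z_\nu\rangle$ with $\big(f(Z_\mu\cos\theta+Z_\nu\sin\theta)-f(Z_\mu)\big)/\theta$. Expand the squared $L^2$ distance and integrate the cross term by parts in $Z_\nu$. By (1), the result converges to

$$1-\frac{2\sin\theta}{\theta}K'(\cos\theta)+\frac{2(1-K(\cos\theta))}{\theta^2},$$

which tends to $0$ with $\theta$. ∎

In particular, $f(X)$ converges to $F\sim\mathcal N(\lim m,v)$. The measures $\gamma_\pm$ therefore have bounded densities with respect to $\gamma$, and estimates that hold in probability under $\gamma$ also hold under $\gamma_\pm$.

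### 2.2 Local Linearity of Smoothed Networks

For a differentiable function $h$, let

$$\mathrm{Rem}_Rh(x)=\sup_{\|u\|\le R}|h(x+u)-h(x)-\langle\nabla h(x),u\rangle|.$$

**Lemma 2.3.** *For fixed $R$, $p\in(0,1)$ and $\lambda\ge0$, both $\mathrm{Rem}_RT_pf$ and $\mathrm{Rem}_Rg_\lambda$ tend to $0$ in $L^1(\gamma)$.*

*Proof.* Put $s=\sqrt p$ and $M(x)=\nabla^2T_sf(x)$. Let $Y=sx+\sqrt{1-p}\,Z$ and $Y'=sx+\sqrt{1-p}\,Z'$, with $Z,Z'\sim\gamma$ independent. Differentiating the gaussian density gives $M(x)=p(1-p)^{-1/2}\,\mathbb E[\nabla f(Y)Z^\top]$. Therefore

$$(M^\top M)_{jk}=\frac{p^2}{1-p}\,\mathbb E\Big[\big(\langle\nabla f(Y),\nabla f(Y')\rangle-K'(p)\big)Z_jZ_k'\Big],$$

where $Z_j,Z_k'$ denote coordinates. The products $Z_jZ'_k$ are orthonormal, so Bessel's inequality gives

$$\int\|M\|_{\mathrm{op}}^4\,d\gamma\le\int\|M^\top M\|_F^2\,d\gamma\le\frac{\varepsilon_d}{(1-p)^2}.$$

Next, $\nabla^2T_pf=p\,T_sM$. Moving $x$ by $u$ amounts to shifting the gaussian in $T_s$ by $su/\sqrt{1-p}$. A change of measure and Cauchy–Schwarz give

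$$\sup_{\|u\|\le R}\|\nabla^2T_pf(x+u)\|_{\mathrm{op}}\le p\,e^{R^2/(2-2p)}\big(T_s\|M\|_{\mathrm{op}}^2(x)\big)^{1/2}.$$

By Taylor's theorem,

$$\int\mathrm{Rem}_RT_pf\,d\gamma\le R^2p\,e^{R^2/(2-2p)}(1-p)^{-1/2}\varepsilon_d^{1/4}.\tag{7}$$

This proves the first claim.

For the second, use $\mathrm{Rem}_Rg_\lambda\le\int_0^1p^{\lambda-1}\mathrm{Rem}_RT_pf\,dp$. After integration against $\gamma$, the integrand is uniformly bounded for $p\le1/2$ by (7). For $p\ge1/2$ it is uniformly bounded by Lemma 2.1, since $\mathrm{Rem}_RT_pf\le T_p(\omega_R+R\|\nabla f\|)$. Dominated convergence finishes the proof. ∎

### 2.3 The Trace Left by a Short Perturbation

**Lemma 2.4.** *Let $X\sim\gamma$ or $X\sim\gamma_+$, and suppose that $\|X'-X\|=O_P(1)$. Then*

$$g_\lambda(X)-g_\lambda(X')\le c_\lambda\Lambda_\lambda\|X'-X\|+o_P(1).\tag{8}$$

*If the attack has overhead $\Lambda_\lambda$, then*

$$S_\lambda(X')\le S_\lambda(X)-\Delta_\lambda^2\big(f(X)-f(X')\big)+o_P(1).\tag{9}$$

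*Proof.* We have $\nabla g_\lambda=\int_0^1q^\lambda T_q\nabla f\,dq$. By (2),

$$\|\nabla g_\lambda(X)\|^2\to\int_0^1\!\!\int_0^1(pq)^\lambda K'(pq)\,dp\,dq=c_\lambda^2\Lambda_\lambda^2$$

in probability, so Lemma 2.3 gives (8). Since $c_\lambda S_\lambda=f-m-\lambda g_\lambda$, it follows that

$$S_\lambda(X)-S_\lambda(X')\ge\big(1/c_\lambda-\lambda\Lambda_\lambda^2\big)\big(f(X)-f(X')\big)-o_P(1).$$

Now apply (5). ∎

For gradient steps, we can also recover the original output.

**Proposition 2.5.** *For every $\epsilon>0$ there is $q\in(0,1)$ such that the function*

$$\hat f=\frac{a(q)\,T_{q^2}f-a(q^2)\,T_qf}{a(q)-a(q^2)}$$

*satisfies, for every $R$ and $X\sim\gamma$,*

$$\limsup_d\ \mathbb P\Big(\sup_{|\eta|\le R}\big|\hat f(X+\eta\nabla f(X))-f(X)\big|>\epsilon\Big)\le\epsilon.$$

*Proof.* By (2), $\|\nabla f\|\to1$ and $\langle\nabla T_pf,\nabla f\rangle\to a(p)$ in probability. Hence $\langle\nabla\hat f,\nabla f\rangle\to0$. Lemma 2.3 then gives $\hat f(X+\eta\nabla f(X))=\hat f(X)+o_P(1)$, uniformly in $|\eta|\le R$. Also,

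$$\lim_d\|f-T_qf\|_2^2=\sum_kb_k(1-q^k)^2\le(1-q)(1-a(q))=O\big((1-q)^{3/2}\big).$$

By (4), $a(q)-a(q^2)$ has order $(1-q)^{1/2}$ as $q\to1$. Thus $\limsup_d\|\hat f-f\|_2=O((1-q)^{1/4})$, and it suffices to take $q$ close to $1$. ∎

So, for any diverging widths, the detector $\{\hat f>0\}$ separates bounded gradient steps from $\gamma_-$ with arbitrarily small errors.

### 2.4 The Law of a Noisy Gradient Step

Fix $q_1,\dots,q_n\in(0,1)$ and weights $w_i\ge0$ with $\sum_iw_iK'(q_i)=1$. Define

$$Y_i=q_iX+\sqrt{1-q_i^2}\,Z_i,\qquad u=\sum_{i=1}^nw_i\nabla f(Y_i),\qquad X_t=X-tu.$$

Put $r_k=\sum_iw_iq_i^{k-1}$, so that $\sum_kkb_kr_k=1$, and let

$$S=\sum_{k\ge1}kr_kf_k,\qquad \Delta_u^2=\sum_{k\ge1}k^2b_kr_k^2,\qquad \Lambda_u^2=\sum_{k\ge1}kb_kr_k^2+\sum_iw_i^2\big(1-K'(q_i^2)\big).$$

If $q_i=i/(n+1)$ and $w_i\propto q_i^\lambda$, then (6) and dominated convergence give $\sum w_i^2=O(1/n)$ and

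$$\Lambda_u\to\Lambda_\lambda,\qquad\Delta_u\to\Delta_\lambda\qquad\text{as }n\to\infty.\tag{10}$$

Given the noisy copies $Y_i$, the step is a translation of a gaussian vector. This allows us to compute its likelihood ratio.

**Lemma 2.6.** *Let $X\sim\gamma$ and fix $t>0$. Then $\|u\|\to\Lambda_u$ in probability, and $f(X_t)=f(X)-t+o_P(1)$. The densities $\rho_t$ of $X_t$ with respect to $\gamma$ are uniformly integrable, and under $\gamma$,*

$$\rho_t=\exp\big(-tS-t^2\Delta_u^2/2\big)+o_P(1).$$

*Moreover, $S(X)$ lies in $\mathcal G$ and has limiting variance $\Delta_u^2$.*

*Proof.* For $i\ne j$, the vectors $Y_i,Y_j$ are $q_iq_j$-correlated. So (1) gives $\|u\|^2\to\Lambda_u^2$ in $L^1$.

Given $\mathbf Y=(Y_1,\dots,Y_n)$, the law of $X$ is $\mathcal N(\hat X,s^2I)$, where $s^{-2}=1+\sum_iq_i^2/(1-q_i^2)$. The density of $(X_t,\mathbf Y)$ with respect to the law of $(X,\mathbf Y)$ is therefore

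$$L=\exp\Big(-t\,\Xi-\frac{t^2\|u\|^2}{2s^2}\Big),\qquad \Xi=\frac{\langle u,X-\hat X\rangle}{s^2},$$

and $\rho_t(X)=\mathbb E[L\mid X]$. The residual $X-\hat X$ is a fixed combination of the $Z_i$ that is independent of $\mathbf Y$. Thus $\Xi\in\mathcal G$ by Lemma 2.2, and $\mathbb E\,\Xi^2\to\Lambda_u^2/s^2$.

For a polynomial $\phi$, integration by parts given $\mathbf Y$ yields

$$\mathbb E[\Xi\,\phi(X)]=\mathbb E\langle u,\nabla\phi(X)\rangle=\sum_iw_i\int\langle T_{q_i}\nabla f,\nabla\phi\rangle\,d\gamma=\int S\phi\,d\gamma.$$

Hence $\mathbb E[\Xi\mid X]=S(X)$. Averaging copies of $\Xi$ formed with fresh noise shows that $S(X)\in\mathcal G$. Its variance tends to $\Delta_u^2$ by (1).

Write $\zeta=\Xi-S(X)$ and $V=\exp(-t\zeta-t^2\|u\|^2/2s^2)$, so that $L=e^{-tS(X)}V$. Let $\zeta',V'$ be formed from the same $X$ with fresh noise. The variables $\zeta,\zeta'$ lie in $\mathcal G$, are uncorrelated, and have limiting variance $\Lambda_u^2/s^2-\Delta_u^2$. So $(V,V')$ converges to a pair of independent copies of a variable $V_\infty$ with mean $e^{-t^2\Delta_u^2/2}$.

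For any $N$, the second moment of $\mathbb E[V\wedge N\mid X]$ is $\mathbb E[(V\wedge N)(V'\wedge N)]$. This conditional expectation therefore converges in probability to the constant $\mathbb E[V_\infty\wedge N]$. Letting $N\to\infty$ gives

$$\rho_t\ge\exp(-tS-t^2\Delta_u^2/2)-o_P(1).$$

The exponential converges in law to a variable of mean one. Lemma C.1 now gives both the formula for $\rho_t$ and uniform integrability.

It remains to find the output. By Lemma 2.3 and (1), for fixed $p<1$,

$$T_pf(X_t)-T_pf(X)=-tp\sum_iw_iK'(pq_i)+o_P(1).$$

As $p\to1$, the constant on the right tends to $-t$, and $\lim_d\|f-T_pf\|_2\to0$. Hence $f-T_pf$ is small in probability at $X$. By uniform integrability of $\rho_t$, it is also small in probability at $X_t$. Letting $d\to\infty$ and then $p\to1$ completes the proof. ∎

**Proof of Theorem 1.2.** (a) By Lemma 2.2, $S_\lambda(X)$ converges to $\mathcal N(0,\Delta_\lambda^2)$. By (9), $S_\lambda(X')\le S_\lambda(X)-\tau\Delta_\lambda^2+o_P(1)$. Both claims follow.

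(b) Take $X'=X_\tau$, with the weights in (10). This attack has overhead $\Lambda_u$. For any detector and any $z>0$,

$$\mathbb P(X'\in A)\le z\gamma(A)+\int(\rho_\tau-z)_+\,d\gamma.$$

By Lemma 2.6, the integral converges to the same integral for the likelihood ratio of $\mathcal N(\tau\Delta_u,1)$ against $\mathcal N(0,1)$. Taking $z$ to be the Neyman–Pearson threshold at level $\alpha$ gives the bound $\Phi(\Phi^{-1}(\alpha)+\tau\Delta_u)$. Now take $n$ large and use (10). ∎

**Proof of Theorem 1.1.** For an attack with a given overhead, replacing $X'$ by $X$ when $f(X')<-R$ preserves the overhead and makes the length $O_P(1)$. So Lemma 2.4 applies on the event $\{f(X')\ge-R\}$.

*Part (a).* Flag $y$ if $f(y)\notin[-R,0)$ or $S_\lambda(y)\le-\Delta_\lambda^{3/2}$. Since $S_\lambda/\Delta_\lambda$ is asymptotically standard normal under $\gamma$, the limiting false alarm rate tends to $0$ as $R,\lambda\to\infty$.

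An attack with overhead 1 also has overhead $\Lambda_\lambda$. If $X'$ is not flagged, then (9) gives

$$-\Delta_\lambda^{3/2}<S_\lambda(X)-\Delta_\lambda^2f(X)+o_P(1).$$

Outside an event of vanishing probability, this requires $S_\lambda(X)>\Delta_\lambda^{3/2}$ or $0<f(X)\le3\Delta_\lambda^{-1/2}$. Both limiting probabilities tend to $0$ as $\lambda\to\infty$. Hence $\mathrm{TV}(X',\gamma_-)\to1$.

*Part (b).* Let $\varphi$ be the density of $\mathcal N(m,v)$, and let $\pi_\pm$ be its masses on the two half-lines. Draw $U$ independently from this law conditioned to be negative. Set $t=f(X)-U$ and $X'=X_t$. With respect to $dt\otimes\gamma^{\otimes(n+1)}$, the law of $(t,X,Z_1,\dots,Z_n)$ has density

$$\frac{\mathbf 1\{0<f(X)<t\}\,\varphi(f(X)-t)}{\pi_-\,\gamma(f>0)}.\tag{11}$$

This density is bounded, and $t=O_P(1)$. By bounded convergence, an event whose probability under $\gamma^{\otimes(n+1)}$ vanishes for each fixed $t$ also has vanishing probability under (11).

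Lemma 2.6 thus gives $f(X')=U+o_P(1)$, so the attack is successful and has overhead $\Lambda_u$. If $\gamma_-(A)\to0$, uniform integrability gives $\mathbb P(X_t\in A,\ f(X_t)<0)\to0$ for each fixed $t$. Hence $\mathbb P(X'\in A)\to0$. For $n=1$ we have $\Lambda_u=1/K'(q_1)$, which is below $\Lambda$ when $q_1$ is close to $1$.

*Part (c).* Let $H=v\Lambda_0\Lambda(f-m)-g_0$. By (8), $H(X')\le H(X)+o_P(1)$ on $\{f(X')\ge-R\}$. Under $\gamma$, the pair $(f,H)$ converges to a gaussian pair $(F,H_\infty)$. It is nondegenerate because more than one $b_k$ with $k\ge1$ is positive. Since $\mathrm{Cov}(g_0,f)\to\sum_{k\ge1} b_k/k=v^2\Lambda_0^2$,

$$\mathrm{Cov}(F,H_\infty)=v^2\Lambda_0(\Lambda-\Lambda_0)<0.$$

So $\mathbb P(H_\infty>0\mid F)$ is strictly decreasing in $F$. Comparing the two laws on $\{H>0,\ f\ge-R\}$ and letting $R\to\infty$ gives

$$\liminf\mathrm{TV}(X',\gamma_-)\ge\mathbb P(H_\infty>0\mid F<0)-\mathbb P(H_\infty>0\mid F>0)>0.$$

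Now suppose that $\mathrm{TV}(X',\gamma_-)\to0$, and put $\Gamma=\mathbb E[F\mid F>0]-\mathbb E[F\mid F<0]$. Since $f$ is bounded in $L^2(\gamma)$, we have $\int f\,d\gamma_+-\int f\,d\gamma_-\to\Gamma$. Pass to a subsequence along which $(g_0(X),g_0(X'),\|X'-X\|)$ converges in law, in $\mathbb R^2\times[0,\infty]$, to $(G,G',\mathsf L)$.

Applying (8) on $\{\|X'-X\|\le R\}$ for each $R$ gives $G-G'\le v\Lambda_0\mathsf L$ almost surely. The limiting gaussian regression coefficient of $g_0$ on $f$ is $v\Lambda_0^2$, so $\mathbb EG-\mathbb EG'=v\Lambda_0^2\Gamma$. Hence $\mathbb E\mathsf L\ge\Lambda_0\Gamma$, and Fatou's lemma gives the claim.

*Part (d).* Use the attack from part (b), with $q_i=i/(n+1)$ and equal weights. In (11) we may replace $f(X)$ by $f(X_t)+t$, because the two differ by $o_P(1)$ and $F$ has no atoms. Thus, for every $t_0$ and uniformly in $A$,

$$\mathbb P(X'\in A)\ge\frac1{\pi_+\pi_-}\int_0^{t_0}\!\!\int_A\mathbf 1\{-t<f<0\}\,\varphi(f)\,\rho_t\,d\gamma\,dt-o(1).$$

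On the other hand, $\int_{-y}^\infty\varphi(y+t)\,dt=\pi_+$, so

$$\gamma_-(A)=\frac1{\pi_+\pi_-}\int_0^{\infty}\!\!\int_A\mathbf 1\{-t<f<0\}\,\varphi(f+t)\,d\gamma\,dt+o(1).$$

The contribution of $t>t_0$ here tends to $0$ as $t_0\to\infty$, uniformly in $d$.

Under $\gamma$, $\mathrm{Cov}(S,f)\to\sum kb_kr_k=1$. So $(f,S)$ converges to $(F,(F-\mathbb EF)/v+DN)$, where $N$ is an independent standard normal and $D^2=\Delta_u^2-1/v$. By Lemma 2.6, $\varphi(f)\rho_t$ converges, jointly with $f$, to

$$\varphi(F+t)\,e^{-tDN-t^2D^2/2}.$$

Here and below, $\varphi$ and $\pi_\pm$ take their limiting values. Subtract the two expressions above, bound the integrand by its positive part, and let $d\to\infty$ and then $t_0\to\infty$. Since $\mathbb E(1-e^{-tDN-t^2D^2/2})_+=2\Phi(tD/2)-1\le tD$, we obtain

$$\limsup\mathrm{TV}(X',\gamma_-)\le\frac{D}{\pi_+\pi_-}\int_0^\infty t\,\mathbb E\big[\mathbf 1\{-t<F<0\}\varphi(F+t)\big]dt=D\,\Gamma.$$

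The quantity $\Gamma$ is bounded in terms of $B$ and $v$. By (10) and (5), $\Lambda_u\to\Lambda_0$ and $D\to0$ as $n\to\infty$. ∎

## 3 The Impact of Depth

The constants above are defined at each fixed depth, after letting $d\to\infty$. The next result shows that attacks on deeper networks are more expensive to hide. It also gives the rate at which detectability blows up as an attack approaches the shortest length.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that*

$$c\sqrt\ell\le\Lambda_0\le C\sqrt\ell.$$

*For $\ell=1$,*

$$\Lambda_0=\frac{\sqrt{1-(2-\log2)/\pi}}{1-1/\pi}\approx1.121.$$

*For every $\ell$, the function $\lambda\mapsto\Lambda_\lambda$ is continuous and strictly decreasing with limit $1$, and*

$$\lim_{\lambda\to\infty}(\Lambda_\lambda-1)\,\Delta_\lambda^2=\frac{\ell^2}{16\pi}.$$

Thus, for small $\epsilon$, lowering the output by $\tau$ with overhead $1+\epsilon$ moves the optimal test statistic by at least about $\tau\ell/(4\sqrt{\pi\epsilon})$ standard deviations. The proof, in Appendix B, follows the angle between two inputs through the layers.

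## A Deferred Proof of Lemma 2.1

The limit $K'(q)$ is familiar from the neural tangent kernel [JGH18]. We give a proof for arbitrary diverging widths, using gaussian conditioning as in [MW22].

Write $h_0(x)=x/\sqrt d$, $h_i=\sqrt{2/d_i}\,\sigma(G_ih_{i-1})$ and $f=G_{\ell+1}h_\ell$, where the $G_i$ have independent standard gaussian entries. Almost everywhere, the Jacobians of the $h_i$ are

$$J_0=I/\sqrt d,\qquad J_i=\sqrt{2/d_i}\,D_iG_iJ_{i-1},\qquad D_i=\mathrm{diag}\big(\mathbf 1\{G_ih_{i-1}>0\}\big).$$

Fix $q\in[0,1]$, and let $Y,Y'$ be $q$-correlated and independent of the weights. Unprimed quantities are evaluated at $Y$ and primed ones at $Y'$. For now, probabilities include the weights.

Given $J_{i-1}$, the variable $\|G_iJ_{i-1}\|_F^2$ is a weighted sum of squared standard gaussians with total weight $d_i\|J_{i-1}\|_F^2$. By Jensen's inequality, its fourth moment is at most $105(d_i\|J_{i-1}\|_F^2)^4$. Hence $\mathbb E\|J_i\|_F^8$ and $\mathbb E\|\nabla f(Y)\|^8$ are bounded in terms of $\ell$.

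Given the previous layers, the neurons of a layer are independent. Chebyshev's inequality and induction give, in probability,

$$\|h_i\|,\|h_i'\|\to1,\qquad\langle h_i,h_i'\rangle\to\kappa^{\circ i}(q),\qquad\frac2{d_i}\mathrm{Tr}(D_iD_i')\to\kappa'\big(\kappa^{\circ(i-1)}(q)\big).$$

We claim that, also in probability,

$$\|J_i\|_{\mathrm{op}},\|J_i'\|_{\mathrm{op}}\to0,\qquad\langle J_i,J_i'\rangle_F\to(\kappa^{\circ i})'(q).\tag{12}$$

This holds for $i=0$. For the inductive step, let $P$ project onto the span of $h_{i-1},h'_{i-1}$. Let $G^*$ be an independent copy of $G_i$, and put $\tilde G=G_i(I-P)+G^*P$. Given the inputs and the previous layers, $\tilde G$ is standard gaussian and independent of $D_i,D_i'$.

Define $\tilde J_i,\tilde J_i'$ by using $\tilde G$ in place of $G_i$, keeping $D_i,D_i'$. Since $\mathbb E\|G_i-\tilde G\|_F^2\le4d_i$,

$$\|J_i-\tilde J_i\|_F=O_P(\|J_{i-1}\|_{\mathrm{op}})=o_P(1),$$

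and likewise for $J_i'$. Chevet's inequality gives

$$\|\tilde J_i\|_{\mathrm{op}}=O_P\big(\|J_{i-1}\|_{\mathrm{op}}+\|J_{i-1}\|_F/\sqrt{d_i}\big)=o_P(1).$$

Over $\tilde G$, the inner product $\langle\tilde J_i,\tilde J_i'\rangle_F$ has mean $\frac2{d_i}\mathrm{Tr}(D_iD_i')\langle J_{i-1},J_{i-1}'\rangle_F$ and variance at most $\frac8{d_i}\|J_{i-1}J_{i-1}'^\top\|_F^2$. This proves (12).

Over $G_{\ell+1}$, the inner product $\langle\nabla f(Y),\nabla f(Y')\rangle$ has mean $\langle J_\ell,J_\ell'\rangle_F$ and variance at most $2\|J_\ell\|_{\mathrm{op}}^2\|J_\ell'\|_F^2$. It therefore converges to $K'(q)$ in probability, and in $L^2$ by the moment bound. Markov's inequality and a diagonal argument give sets of weights, with probability tending to one, along which this $L^2$ convergence over $(Y,Y')$ holds for every rational $q\in[0,1]$.

Fix weights in these sets, and put $P_j(q)=\mathbb E\langle\nabla f(Y),\nabla f(Y')\rangle^j$ for $j=1,2$. Expanding $(\nabla f)^{\otimes j}$ in Hermite polynomials shows that $P_j$ is a power series with nonnegative coefficients. In particular, $P_1(q)=\sum_kk\|f_k\|_2^2q^{k-1}$.

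We have $P_j(q)\to K'(q)^j$ at every rational $q\in[0,1]$. The coefficients are bounded, and every subsequential limit of them defines the same function on $[0,1)$, so they converge. Convergence at $q=1$ and Scheffé's lemma upgrade this to convergence in $\ell^1$. Hence $P_j\to(K')^j$ uniformly on $[-1,1]$, which proves both parts of (1).

Finally, let $w(A)=\mathbb E\sup_{y\in A}\langle Z,y\rangle$ be the gaussian width, with $Z$ standard gaussian. The image under $h_0$ of a ball of radius $R$ has width at most $R$. Given $Z$, the vector $G_i^\top Z$ has law $\mathcal N(0,\|Z\|^2I)$, so $\mathbb E\,w(G_iA)\le\sqrt{d_i}\,w(A)$. Also $w(\sigma(A))\le w(A)$. Thus

$$\mathbb E\sup_{\|u\|\le R}\big(f(x+u)-f(x)\big)\le2^{\ell/2}R,$$

and by symmetry $\mathbb E\,\omega_R(x)\le2^{1+\ell/2}R$. Moreover, $\mathbb Em^2\le\mathbb Ef(Y)^2=1$. Markov's inequality applied to $|m|+\sum_{R\ge1}2^{-R}\int\omega_R\,d\gamma$ gives the remaining bounds with probability at least $1-\delta/2$. ∎

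## B Proof of Theorem 3.1

Here $\asymp$ denotes equality up to absolute constant factors. As a function of $\theta_i\in(0,\pi/2]$, the increment $1/\theta_{i+1}-1/\theta_i$ is continuous and positive. By (3), it tends to $1/(3\pi)$ at $0$. Hence $\theta_i\asymp\theta_0/(1+i\theta_0)$ and $\sum_i\theta_i^2=O(1)$. Equation (3) also gives

$$\log(1-\theta_i/\pi)=3\log(\theta_{i+1}/\theta_i)+O(\theta_i^2).$$

Summing over $i$ yields $K'(\cos\theta)\asymp(1+\ell\theta)^{-3}$ on $(0,\pi/2]$. Substituting $q=\cos\theta$, we get

$$v=\int_0^1K'(q)\,dq\asymp\ell^{-2},\qquad v^2\Lambda_0^2=\int_0^1K'(q)\log(1/q)\,dq\asymp\ell^{-3}.$$

So $\Lambda_0^2\asymp\ell$.

For $\ell=1$, we have $K(q)=q/2+(\sqrt{1-q^2}+q\arcsin q)/\pi$. Then $v=1-1/\pi$, and

$$v^2\Lambda_0^2=\frac12+\frac{(\log2-1)+(\pi/2-1)}{\pi}=1-\frac{2-\log 2}{\pi}.$$

Next, put $s_j=\sum_kkb_k(k+\lambda)^{-j}$, so that $\Lambda_\lambda^2=s_2/s_1^2$. The derivative of $\log\Lambda_\lambda$ is $s_2/s_1-s_3/s_2$, which is negative by Cauchy–Schwarz. With $\beta=\ell/\sqrt{2\pi}$, equation (4) gives, as $\lambda\to\infty$,

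$$\lambda s_1=\lambda\int_0^\infty e^{-\lambda t}a(e^{-t})\,dt=1-\beta\lambda^{-1/2}+O(1/\lambda),$$

$$\lambda^2s_2=\lambda^2\int_0^\infty te^{-\lambda t}a(e^{-t})\,dt=1-\tfrac32\beta\lambda^{-1/2}+O(1/\lambda).$$

Hence $\Lambda_\lambda=1+\frac14\beta\lambda^{-1/2}+O(1/\lambda)$. By (5), $\Delta_\lambda^2=\frac12\beta\sqrt\lambda+O(1)$. The product $(\Lambda_\lambda-1)\Delta_\lambda^2$ tends to $\beta^2/8=\ell^2/(16\pi)$. ∎

## C Miscellaneous Results

We use the following standard gaussian facts.

- **Hermite calculus.** For Lipschitz $h$, we have $T_qh_k=q^kh_k$ and $\nabla T_qh=qT_q\nabla h$. The gradients $\nabla h_k$ are orthogonal in $L^2(\gamma)$, with $\int\|\nabla h_k\|^2d\gamma=k\|h_k\|_2^2$.
- **Covariance identity.** For Lipschitz $h,\tilde h$, we have $\mathrm{Cov}_\gamma(h,\tilde h)=\int_0^1\mathbb E\langle\nabla h(Z),\nabla\tilde h(Z^s)\rangle\,ds$, where $Z,Z^s$ are $s$-correlated.
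- **Sudakov–Fernique inequality.** A 1-Lipschitz map does not increase gaussian width.
- **Chevet's inequality.** If $G$ is a standard gaussian matrix with $n$ rows, then $\mathbb E\|GJ\|_{\mathrm{op}}\le\sqrt n\,\|J\|_{\mathrm{op}}+\|J\|_F$.

The last lemma is a version of Scheffé's lemma.

**Lemma C.1.** *Let $\rho_d,\tilde\rho_d\ge0$ satisfy $\mathbb E\rho_d=1$ and $\rho_d\ge\tilde\rho_d-o_P(1)$. If $\tilde\rho_d$ converges in law to a variable of mean one, then $\rho_d-\tilde\rho_d\to0$ in probability and $(\rho_d)$ is uniformly integrable.*

*Proof.* For every $N$,

$$\mathbb E(\rho_d-\tilde\rho_d)_+\le1-\mathbb E\min\{\rho_d,\tilde\rho_d,N\}=1-\mathbb E\min\{\tilde\rho_d,N\}+o(1).$$

Letting $d\to\infty$ and then $N\to\infty$ proves the first claim. So $\rho_d$ converges in law and its means converge to the mean of the limit. For nonnegative variables, this implies uniform integrability. ∎
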